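\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{\bf Local Statistics of Singular Values for Products of Truncated Unitary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Products of truncated Haar unitary matrices of width at least $n$ have Gaussian, critical or GUE local statistics, according to the size of a depth-to-width ratio $\Delta$. We ask how many moments of Haar measure this transition needs. For all unitary $4$-designs we prove that the three phases occur at the top of the spectrum, in the range $n^{-1/13}\ll\Delta\ll n$. The order four is optimal. For $3$-designs, the critical edge limit is equivalent to a log-normal limit for the length of one random vector, and it fails for the Clifford group. Deeper singular values need more moments. For square truncations with proportional dimensions at criticality, designs of order $C\log n/\log(n/k)$ reproduce the law of the $k$-th singular value when $k/n$ stays away from $1$. For truncation to half the dimension this order is optimal up to the constant. As a consequence, the edge and bulk limits hold for random quantum circuits of polynomial size.
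\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}
Limit theorems for a product of $M$ independent $n\times n$ random matrices were first proved with $n$ fixed, by Bellman \cite{Bel54} and by Furstenberg and Kesten \cite{FK60}. The fluctuations in that setting are Gaussian. With $M$ fixed and $n$ large, the singular values of a product of complex Ginibre matrices have sine and Airy statistics instead \cite{LWZ16}. Akemann, Burda and Kieburg \cite{ABK19} and Liu, Wang and Wang \cite{LWW23} showed that the ratio $M/n$ decides between these behaviors. Gu and Liu \cite{GL25} found the same transition for truncations of Haar unitary matrices, in terms of the modified depth-to-width ratio (DWR) $\Delta$ recalled in \eqref{dwr}.
\begin{itemize}
\item {\bf High DWR ($\Delta\to\infty$)}: the log singular values separate and become Gaussian.
\item {\bf Moderate DWR ($\Delta\to\gamma\in(0,\infty)$)}: the limits are given by two critical kernels, one at the edge and one in the bulk.
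\item {\bf Low DWR ($\Delta\to0$)}: the limits are the Airy and sine processes.
\end{itemize}

The analysis in \cite{GL25} starts from a determinantal formula \cite{KKS16}, which needs exact Haar measure. There is a particular reason to remove this hypothesis for truncated unitary matrices. A truncation describes a unitary evolution followed by a measurement with a prescribed outcome, and products of truncations model purification in monitored quantum systems \cite{FHH21,BSC24,DLNZ23,Bee25}. A Haar unitary on $q$ qubits requires exponentially many gates. Short random circuits provide approximate \emph{designs}, which imitate the moments of Haar measure up to a given order. A design can have finite support, no unitary invariance and no independent entries. We determine the order of design that the critical statistics require, and obtain the two neighboring phases as well.

The closest earlier results are the following.
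\begin{itemize}
\item[(i)] Ahn proved the critical edge limit for truncated Haar matrices \cite{Ahn22} and for a large class of right unitarily invariant factors \cite{Ahn23}. His method uses the invariance through spherical transforms.
\item[(ii)] For factors with independent entries, Hanin and Nica \cite{HN20} proved a log-normal law for the length of the image of a vector, and Hanin and Jiang \cite{HJ25} proved universality of the global spectrum.
\item[(iii)] The Clifford group is a $3$-design \cite{Web16,Zhu17}, and monitored Clifford dynamics has purification laws of its own \cite{MGTD26}. The convergence of low moments to their Haar values when non-Clifford gates are inserted is studied in \cite{HMH23,LOZH21}.
\item[(iv)] Low \cite{Low09} transferred concentration inequalities from Haar measure to designs. Brand\~ao, Harrow and Horodecki \cite{BHH16} proved that local random circuits are approximate designs of polynomial order.
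\end{itemize}

A random unitary matrix $U$ is called a \emph{$t$-design} if $\E[U^{\otimes t}\otimes\overline U^{\otimes t}]$ has the same value as under Haar measure. It is then a design of every lower order.
\begin{itemize}
\item {\bf Truncated design model:} Let $n_0=n$, $n_j\ge n$ and $m_j\ge\max(n_{j-1},n_j)$ for $1\le j\le M$. Let $U_j\in U(m_j)$ be independent, and let $T_j$ be the upper left $n_j\times n_{j-1}$ block of $U_j$. Set
\[
Y_0=I,\qquad Y_j=\sqrt{m_j/n_j}\;T_jY_{j-1},\qquad H=\frac1nY_M^*Y_M .
\]
We write $x_1\ge\dots\ge x_n\ge-\infty$ for the logarithms of the eigenvalues of $H$.
\end{itemize}
The normalization gives $\E\tr H=1$ for every design. The DWR of \cite{GL25} is
\begin{equation}\label{dwr}
\Delta=\frac1n+\sum_{j=1}^M\delta_j,\qquad \delta_j=\frac1{n_j}-\frac1{m_j}\in\Big[0,\frac1n\Big].
\end{equation}

\noindent{\bf Notations:}
\begin{itemize}
\item Limits are taken as $n\to\infty$. The depth, the dimensions and the laws may depend on $n$. The positive constants $c,C$ do not.
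\item $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert--Schmidt norms, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The symbol $e_k$ denotes the $k$-th elementary symmetric polynomial of the eigenvalues.
\item $\E^{\rm H}$ is expectation with Haar matrices in place of the $U_j$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$.
\item $\mathcal C$ is the space of continuous real functions that vanish near $-\infty$ and are constant near $+\infty$.
\end{itemize}

\subsection{Main results}

In the first three theorems the dimensions $n_j,m_j$ are arbitrary, except in Theorem \ref{crit} $\mathtt{(iii)}$.

\begin{theorem}{\bf(Normality)}\label{normal}
Let the $U_j$ be $4$-designs, and suppose that $\Delta\to\infty$ and $\Delta=o(n)$. Then the variables
\[
\frac{x_k+(k-\frac12)\Delta}{\sqrt\Delta},\qquad k=1,2,\dots,
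\]
converge in finite-dimensional distributions to independent standard Gaussians.
\end{theorem}

The two critical kernels of \cite{ABK19,LWW23} are
\begin{align*}
K^{\rm edge}_\gamma(x,y)&=\int_{1-i\infty}^{1+i\infty}\frac{ds}{2\pi i}\oint\frac{dz}{2\pi i}\,\frac1{s-z}\frac{\Gamma(z)}{\Gamma(s)}\frac{e^{\gamma s^2/2-ys}}{e^{\gamma z^2/2-xz}},\\
K^{\rm bulk}_\gamma(x,y)&=\frac1{\sqrt{8\pi\gamma}}\int_{-1}^1e^{(\pi w-iy)^2/(2\gamma)}\sum_{l\in\mathbb Z}e^{-\gamma l^2/2+il(\pi w-ix)}\,dw,
\end{align*}
where the $z$-contour encircles $0,-1,-2,\dots$ positively and lies in $\Re z<1$. The determinantal process with kernel $K^{\rm edge}_\gamma$ has a largest point and infinitely many points \cite{LWW23,Ahn23,Ber26}. A random decreasing sequence \emph{converges at the edge} to a kernel if, for every fixed $k$, its first $k$ terms converge jointly in law to the $k$ largest points of the corresponding process.

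Let $v$ be a uniform unit vector in $\mathbb C^n$, independent of the $U_j$, and put
\[
N_j=\|Y_jv\|^2 .
\]

\begin{theorem}{\bf(Criticality)}\label{crit}
Suppose that $\Delta\to\gamma\in(0,\infty)$.

\noindent$\mathtt{(i)}$ {\bf(Four moments)} If the $U_j$ are $4$-designs, then
\begin{equation}\label{edge}
(x_i+\Delta/2)_i\ \text{ converges at the edge to }K^{\rm edge}_\gamma .
\end{equation}

\noindent$\mathtt{(ii)}$ {\bf(Three moments)} If the $U_j$ are $3$-designs, then the following are equivalent:
\begin{itemize}
\item[\rm(a)] the limit \eqref{edge} holds;
\item[\rm(b)] $\log N_M$ converges in law to a Gaussian with mean $-\gamma/2$ and variance $\gamma$;
\item[\rm(c)] $\max_j|N_j-N_{j-1}|\to0$ in probability.
\end{itemize}

\noindent$\mathtt{(iii)}$ {\bf(Clifford factors)} Let $n_j=n$, $m_j=2n=2^q$ and $0\le r\le M$. Let $C_j,C_j'$ be independent uniform Clifford unitaries on $q$ qubits, and let $\mathsf T$ be the gate $\diag(1,e^{i\pi/4})$ on one qubit. Take $U_j=C_j\mathsf TC_j'$ at the $r$ times $j=\lceil iM/r\rceil$, $1\le i\le r$, and $U_j=C_j$ at all other times. These are $3$-designs, and \eqref{edge} holds if and only if $r\to\infty$.
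\end{theorem}

\begin{theorem}{\bf(GUE statistics)}\label{gue}
Let the $U_j$ be $4$-designs, and suppose that $\Delta\to0$ and $n^{1/13}\Delta\to\infty$.

\noindent$\mathtt{(i)}$ The points $2^{1/3}\Delta^{-2/3}(x_i-1-\log\Delta)$ converge at the edge to the Airy kernel.

\noindent$\mathtt{(ii)}$ For fixed $\theta\in(0,\pi)$, the points
\[
\frac{\theta}{\pi\Delta}\Big(x_i-\theta\cot\theta-\log\frac{\Delta\sin\theta}{\theta}\Big)
\]
converge in law, for the vague topology, to the sine process of density one.
\end{theorem}

We next follow the $k$-th singular value from the edge into the bulk. Here we assume that, for a fixed $a\in(0,1/2]$,
\begin{equation}\label{prop}
n_j=n,\qquad(1+a)n\le m_j\le n/a,\qquad\Delta\to\gamma\in(0,\infty),\qquad1\le k=k(n)\le(1-a)n .
\end{equation}
In particular $M\asymp n$. In the Haar model the approximate position of $x_k$ is
\[
g_k=\sum_{j=1}^M\log\frac{1-k/n}{1-k/m_j}-\log k .
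\]

\begin{theorem}{\bf(From the edge to the bulk)}\label{bulk}
There are constants $C_a,c_a>0$ such that the following holds under \eqref{prop}.

\noindent$\mathtt{(i)}$ {\bf(Sufficient order)} Let the $U_j$ be $t$-designs with $t\ge C_a\log n/\log(n/k)$. Then for every $\phi\in\mathcal C$,
\begin{equation}\label{compare}
\sup_{b\ge g_k}\sup_\Theta\Big|\E\,\Theta\Big(\sum_i\phi(x_i-b)\Big)-\E^{\rm H}\Theta\Big(\sum_i\phi(x_i-b)\Big)\Big|\longrightarrow0,
\end{equation}
where $\Theta$ ranges over functions whose derivatives of orders $0,\dots,4$ are bounded by $1$. Moreover, the L\'evy distance between the law of $x_k$ and its law in the Haar model tends to $0$.

\noindent$\mathtt{(ii)}$ {\bf(Critical bulk limit)} Fix $u\in(0,1-a)$, and suppose that $\sum_j\big(\frac1{n-nu}-\frac1{m_j-nu}\big)\to\gamma'$. Put
\[
b=\sum_{j=1}^M\log\frac{1-u}{1-nu/m_j}+\log\frac{1-u}{nu}+\gamma'\Big(nu-\lfloor nu\rfloor-\frac12\Big).
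\]
If the $U_j$ are $t$-designs with $t\ge a^{-1}C_a\log n$, then the points $x_i-b$ converge in law, for the vague topology, to the determinantal process with kernel $K^{\rm bulk}_{\gamma'}$.

\noindent$\mathtt{(iii)}$ {\bf(Necessary order)} Let $m_j=2n$ and $1\le t\le c_a\log n/\log(n/k)$. Then there are identically distributed $t$-designs $U_j$ for which $\PP(x_k>g_k+n^{4/5})\to1$. In the Haar model this probability tends to $0$.
\end{theorem}

\begin{corollary}\label{circuits}
Theorems \ref{normal}, \ref{crit} $\mathtt{(i)}$, \ref{gue} and \ref{bulk} $\mathtt{(i)}$, $\mathtt{(ii)}$ remain true if the $t$-design condition is weakened to
\[
\sum_{j=1}^Mm_j^{4t}\epsilon_j\to0,\qquad\epsilon_j=\big\|(\E-\E^{\rm H})\big[U_j^{\otimes t}\otimes\overline U_j^{\otimes t}\big]\big\| .
\]
In particular, under their respective conditions on $\Delta$, they hold when $n_j=n$, $m_j=2n=2^q$ and each $U_j$ is a circuit of $q^C$ independent Haar two-qubit gates, placed at uniformly random neighboring sites of a line. Here $C$ is an absolute constant.
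\end{corollary}

\begin{remark}
For Clifford factors all nonzero eigenvalues of $H$ coincide (Section \ref{three}). Thus Theorems \ref{normal} and \ref{gue} also fail for $3$-designs. We do not claim that the range $n^{-1/13}\ll\Delta\ll n$ is optimal. The example in Theorem \ref{bulk} $\mathtt{(iii)}$ changes the position of $x_k$, and we do not know whether the gaps alone need fewer moments.
\end{remark}

The proofs exchange one factor at a time. This is Lindeberg's principle, which Tao and Vu \cite{TV11} applied to matrix entries in their four moment theorem. It works for whole factors here because, in a long product, one factor produces fluctuations much smaller than a level spacing. At the edge we bound the total error by the jumps of the scalar martingale $N_j$, and a convexity argument gives the converse. In the bulk we show that the effect of one factor is a polynomial of low degree up to a small error, uniformly in the rest of the product, even though that matrix is exponentially ill conditioned. The limits themselves are identified from \cite{LWW23} and, for Theorem \ref{bulk} $\mathtt{(ii)}$ only, from \cite{GL25}.

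Section \ref{s2} contains the proofs of Theorems \ref{normal}, \ref{crit} and \ref{gue}. Section \ref{s3} treats Theorem \ref{bulk} and Corollary \ref{circuits}.

\section{Proofs of Theorems \ref{normal}, \ref{crit} and \ref{gue}}\label{s2}

Put $\xi_j=(m_j/n_j)T_j^*T_j-I$, so that $Y_j^*Y_j=Y_{j-1}^*(I+\xi_j)Y_{j-1}$. For a $t$-design, every polynomial of degree at most $t$ in the entries of $\xi_j$ has its Haar mean. If $t\ge2$ and $\mathsf F$ denotes the flip of two tensor factors, Schur--Weyl duality gives
\begin{equation}\label{second}
\E\,\xi_j=0,\qquad\E[\xi_j\otimes\xi_j]=\frac{m_j^2\delta_j}{m_j^2-1}\Big(\mathsf F-\frac1{m_j}I\Big).
\end{equation}
Under Haar measure and for a unit vector $u$, the variable $1+u^*\xi_ju$ has the law of
$\beta_j=(m_j/n_j)\,\mathrm{Beta}(n_j,m_j-n_j)$, with $\beta_j=1$ if $m_j=n_j$. Its variance is at most $\delta_j$. A Beta law with both parameters at least $1$ has kurtosis at most $9$, so
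\begin{equation}\label{fourth}
\E(\beta_j-1)^4\le9\delta_j^2 .
\end{equation}
For $t$-designs we therefore have
\begin{equation}\label{match}
\E[N_j^s\mid v,U_1,\dots,U_{j-1}]=N_{j-1}^s\,\E\beta_j^s\qquad(s=1,\dots,t).
\end{equation}
In particular $N_j$ is a martingale, and $\E N_j^3\le e^{C\Delta}$ if $t\ge3$.

\subsection{Proof of Theorem \ref{normal}}

\begin{proof}[Proof of Theorem \ref{normal}]
We follow the volumes spanned by a random frame, as is usual for Lyapunov exponents \cite{For15,HJ25}. Fix $L$, and let $G$ be an independent $n\times L$ standard complex Gaussian matrix. Take QR decompositions $n^{-1/2}Y_jG=Q_jR_j$, with an adapted choice of $Q_j$ if the rank drops. Put $\eta_j=Q_{j-1}^*\xi_jQ_{j-1}$. Conditionally on the past, $\eta_j$ is centered, and \eqref{second}, \eqref{fourth} and polarization give
\[
\E|(\eta_j)_{ik}|^2=\delta_j\big(1+O(n^{-1})\big),\qquad\E\|\eta_j\|^4\le C\delta_j^2,
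\]
and $\E(\eta_j)_{ii}(\eta_j)_{kk}=O(\delta_j/n)$ for $i\ne k$.

Since $\sum\delta_j^2\le\Delta/n\to0$, with probability tending to one all $\|\eta_j\|$ are at most $1/2$. The matrix $R_jR_{j-1}^{-1}$ is then the Cholesky factor of $I+\eta_j$. Expanding the logarithms of the leading minors, we find that $\ell_k=\log(R_M)_{kk}^2$ satisfies
\[
\ell_k=o_\PP(1)+\sum_{j=1}^M\Big((\eta_j)_{kk}-\frac12(\eta_j)_{kk}^2-\sum_{i<k}|(\eta_j)_{ik}|^2+O(\|\eta_j\|^3)\Big).
\]
The quadratic terms sum to $-(k-\frac12)\Delta+o_\PP(1)$. The cubic terms sum to $O_\PP(\Delta n^{-1/2})=o_\PP(\sqrt\Delta)$. By the martingale central limit theorem, the variables $(\ell_k+(k-\frac12)\Delta)/\sqrt\Delta$, $k\le L$, converge to independent standard Gaussians.

It remains to compare $\ell_k$ with $x_k$. Write $h_i=e^{x_i}$. By Cauchy--Binet in an eigenbasis of $H$,
\[
e^{\ell_1+\dots+\ell_k}=\sum_{|I|=k}|\det G_I|^2\prod_{i\in I}h_i,
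\]
where, given $H$, each $G_I$ is a standard $k\times k$ Gaussian matrix. When $e_k(H)>0$, the ratio of this sum to $e_k(H)$ has conditional mean $k!$. By Jensen's inequality its logarithm has conditional mean at least $-C$. Hence $\ell_1+\dots+\ell_k=\log e_k(H)+O_\PP(1)$.

Let $\tau_k=\sum_{i\ge k}h_i$. Every set of $k$ indices has largest element at least $k$, and the $h_i$ outside any set of $k-1$ indices sum to at least $\tau_k$. Thus $e_k\le e_{k-1}\tau_k\le ke_k$, and $\ell_k=\log\tau_k+O_\PP(1)$. For $k<L$ we have $\ell_k-\ell_{k+1}\to\infty$ in probability, so $h_k=\tau_k-\tau_{k+1}=\tau_k(1+o_\PP(1))$. Therefore $x_k=\ell_k+O_\PP(1)$.
\end{proof}

\subsection{Proofs of Theorems \ref{crit} $\mathtt{(i)}$ and \ref{gue}}

Let $X_1,\dots,X_M$ be independent $n\times n$ matrices. With probability $n\delta_j$, the matrix $X_j$ is complex Ginibre with entries of variance $1/n$, and otherwise $X_j=I$. Let $\widehat M$ be the number of Ginibre factors, and put
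\[
\widehat H=\frac1n(X_M\cdots X_1)^*(X_M\cdots X_1),\qquad\widehat\Delta=\frac{\widehat M+1}n .
\]
On Hermitian matrices we use the norm defined by
\begin{equation}\label{norm}
\tn D^2=(\tr D)^2+\tr D^2=\E_g(g^*Dg)^2,
\end{equation}
where $g$ is a standard complex Gaussian vector. Finally, set
\[
\omega(x)=\min(x^2,|x|^3),\qquad\mathcal E=\sum_{j=1}^M\E\,\omega(N_j-N_{j-1}).
\]
The following comparison is proved at the end of this subsection.

\begin{lemma}\label{swap}
Let the $U_j$ be $3$-designs and let $\Delta$ be bounded. Let $f$ be a unitarily invariant $C^3$ function on Hermitian matrices. Suppose that, at every nonnegative matrix, its $s$-th derivative in any direction $D$ has modulus at most $\Lambda\tn D^s$ for $s=2,3$. Then
\[
|\E f(H)-\E f(\widehat H)|\le C\Lambda\big(\mathcal E+\Delta n^{-1/2}\big).
\]
\end{lemma}

\begin{proof}[Proofs of Theorems \ref{crit} $\mathtt{(i)}$ and \ref{gue}]
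We first recall the Ginibre limits. For deterministic $\widehat M\to\infty$, Theorems 1.2 and 1.3 of \cite{LWW23} give locally uniform convergence of the correlation kernels, up to conjugation, and convergence of the law of the largest eigenvalue. They imply \eqref{edge} for $\widehat H$ when $\widehat\Delta\to\gamma$. When $\widehat\Delta\to0$ they imply both conclusions of Theorem \ref{gue} for $\widehat H$, with $\widehat\Delta$ in place of $\Delta$ and a correction $O(1/\widehat M)$ to the center.

Our $\widehat M$ is random, with $\widehat\Delta/\Delta=1+O_\PP((n\Delta)^{-1/2})$. Both this error and $1/\widehat M$ are $o_\PP(\Delta)$. So, after conditioning on $\widehat M$, all three conclusions hold for $\widehat H$ exactly as stated.

Each conclusion concerns points $\rho(x_i-b)$ with $e^b\asymp\Delta$ and $c\le\rho\le C/\Delta$. Take a smooth $\phi\in\mathcal C$, with compact support in the sine case. Take also a smooth $\chi:\mathbb R\to[0,1]$ with
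\begin{equation}\label{chi}
\chi=1\text{ on }(-\infty,A],\qquad\chi=0\text{ on }[A+1,\infty).
\end{equation}
Put $h(y)=\phi(\rho(\log y-b))$, extended by zero to $y\le0$, and $f(S)=\chi(\tr S)\,e^{i\tr h(S)}$.

The function $h'$ is supported where $y\asymp\Delta$, in an interval of length $O(\eta)$, where $\eta=\Delta/\rho\ge c\Delta^2$. Also $h^{(s)}=O(\eta^{-s})$ for each $s$. A nonnegative $S$ with $\tr S\le A+1$ has $O(1/\Delta)$ eigenvalues in that interval. Hence the first derivative of $\tr h(S)$ satisfies
\[
|\tr(h'(S)D)|\le C\eta^{-1}\Delta^{-1/2}\|D\|_{\rm HS}.
\]
Fourier inversion for $h'$ and Duhamel's formula bound its second and third derivatives by $C\eta^{-s}\|D\|^s_{\rm HS}$. So Lemma \ref{swap} applies with $\Lambda=C\Delta^{-15/2}$.

For $4$-designs, \eqref{fourth} and \eqref{match} give $\E|N_j-N_{j-1}|^3\le C\delta_j^{3/2}$. Thus $\mathcal E\le C\Delta n^{-1/2}$ and
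\[
|\E f(H)-\E f(\widehat H)|\le C\Delta^{-13/2}n^{-1/2}\to0 .
\]
Removing $\chi$ costs at most $2/A$, because both traces have mean one. Therefore $\sum_i\phi(\rho(x_i-b))$ has the same limit law in the two models. The Cram\'er--Wold device and approximation of indicator functions give the stated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{swap}]
Let $V$ be an independent Haar matrix in $U(n)$, and put
\[
Z_j=VX_M\cdots X_{j+1},\qquad\Phi_j=\E f\big(n^{-1}Z_j^*Y_j^*Y_jZ_j\big).
\]
Then $\Phi_M=\E f(H)$ and $\Phi_0=\E f(\widehat H)$. Fix $j$, and let $R=n^{-1/2}Y_{j-1}Z_j$ and $S=R^*R$. The matrices $X_j^*SX_j$ and $S^{1/2}X_jX_j^*S^{1/2}$ have the same spectrum. So $\Phi_j=\E f(S+D)$ and $\Phi_{j-1}=\E f(S+D')$, where
\[
D=R^*\xi_jR,\qquad D'=S^{1/2}(X_jX_j^*-I)S^{1/2}.
\]
Conditionally on $R$, both increments are centered. We have $\E[D'\otimes D']=\delta_j(S\otimes S)\mathsf F$, and by \eqref{second},
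\[
\E[D\otimes D]-\E[D'\otimes D']=\frac{\E[D'\otimes D']-m_j\delta_j\,S\otimes S}{m_j^2-1}.
\]
Also $\E\tn{D'}^2=\delta_j\tn S^2$. The segments from $S$ to $S+D$ and to $S+D'$ consist of nonnegative matrices. Taylor's formula therefore gives
\begin{equation}\label{taylor}
|\Phi_j-\Phi_{j-1}|\le C\Lambda\Big(\frac{\delta_j}n\E\tn S^2+\E\,\omega(\tn D)+\E\tn{D'}^3\Big).
\end{equation}

We reduce each term to a scalar by \eqref{norm}. Write $Z_jg=\sqrt{n\zeta}\,v$ with $\|v\|=1$. Then $v$ is uniform, and $v$, $\zeta$ and the $U_i$ are independent. The variable $\zeta$ is a product of independent $\mathrm{Gamma}(n)/n$ variables, one for $g$ and one for each Ginibre factor of $Z_j$. Hence $\E\zeta^3\le e^{C\Delta}$. Moreover,
\[
g^*Sg=\zeta N_{j-1},\qquad g^*Dg=\zeta(N_j-N_{j-1}).
\]
Thus $\E\tn S^2\le C$. By Jensen's inequality,
\[
\E\tn{D'}^3\le\E|g^*D'g|^3\le Cn\delta_j\,n^{-3/2}\,\E(g^*Sg)^3\le C\delta_jn^{-1/2}.
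\]
The function $\omega(\sqrt y)$ is within a factor $3/2$ of the convex function equal to $y^{3/2}$ on $[0,1]$ and to $(3y-1)/2$ on $[1,\infty)$. Also $\omega(\zeta x)\le(\zeta^2+\zeta^3)\omega(x)$. So
\[
\E\,\omega(\tn D)\le\tfrac32\,\E\,\omega(g^*Dg)\le C\,\E\,\omega(N_j-N_{j-1}).
\]
Summing \eqref{taylor} over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{crit} $\mathtt{(ii)}$ and $\mathtt{(iii)}$}\label{three}

\begin{proof}[Proof of Theorem \ref{crit} $\mathtt{(ii)}$]
\emph{(c) implies (a).} We have
\[
\mathcal E\le\E\Big[\min\big(1,\max_j|N_j-N_{j-1}|\big)\sum_j(N_j-N_{j-1})^2\Big].
\]
By Burkholder's inequality and $\E N_M^3\le C$, the sum is bounded in $L^{3/2}$. So (c) gives $\mathcal E\to0$, and the proof of part $\mathtt{(i)}$ applies.

\emph{(a) implies (b).} Let $h_i=e^{x_i}$, and let $h_i^\infty$ be the limits in law given by (a). They are also the limits of the eigenvalues $\widehat h_i$ for a product of $\widehat M=\lfloor\gamma n\rfloor$ Ginibre matrices. For that product $\E(\tr\widehat H)^2\le C$, and Cauchy--Binet gives
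\[
(\E\widehat h_k)^k\le\E e_k(\widehat H)=\binom nkn^{-k}\prod_{i<k}\Big(1-\frac in\Big)^{\widehat M}\le e^{-ck(k-1)}.
\]
It follows that $\sum_i\E h_i^\infty=1$. Since $\E\tr H=1$, Fatou's lemma shows that $\limsup_n\E\sum_{i>k}h_i$ tends to $0$ as $k\to\infty$.

Consequently $g^*Hg$ and $g^*\widehat Hg$ both converge in law to $\sum_ih_i^\infty|g_i|^2$, with independent standard complex Gaussians $g_i$. The first variable has the law of $N_M\|g\|^2/n$. The second is a product of $\widehat M+1$ independent $\mathrm{Gamma}(n)/n$ variables. The central limit theorem now gives (b).

\emph{(b) implies (c).} Take the $\beta_j$ independent of each other and of everything else. For $x\ge0$ set
\[
L_j=\prod_{i>j}\beta_i,\qquad u_j(x)=\E e^{-xL_j}.
\]
The remainder after the cubic Taylor polynomial of $u_j$ at $x$ is
\[
r_j(x,y)=\frac16\int_x^y(y-s)^3\,\E[L_j^4e^{-sL_j}]\,ds\ \ge0 .
\]
Since $|u_j'''|\le\E L_j^3\le C$, we have $r_j(x,y)\le C|y-x|^3$. Since $\E L_j=1$ and $\E L_j^2\le C$, the expectation under the integral is bounded below on bounded sets. Hence $r_j(x,y)\ge c(A,\epsilon)>0$ whenever $x\le A$ and $|y-x|\ge\epsilon$.

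Now use $u_{j-1}(x)=\E u_j(x\beta_j)$ and telescope. The Taylor polynomials cancel by \eqref{match}, leaving
\[
\E e^{-N_M}-\E e^{-L_0}=\sum_j\E\,r_j(N_{j-1},N_j)-\sum_j\E\,r_j(N_{j-1},N_{j-1}\beta_j).
\]
The last sum is $O(\sum_j\delta_j^{3/2})=o(1)$. By \eqref{fourth} and the central limit theorem, $\log L_0$ has the limit law in (b). So the left side tends to $0$, and the first sum does too. By the lower bound on $r_j$ and Doob's inequality,
\[
\PP\big(\max_j|N_j-N_{j-1}|\ge\epsilon\big)\le o(1)+\PP\big(\max_jN_j>A\big)\le o(1)+1/A .
\]
This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit} $\mathtt{(iii)}$]
The Clifford group is a $3$-design \cite{Web16,Zhu17}, and multiplication by an independent unitary preserves this property.

\emph{Sufficiency.} Put $m=2n$. For a vector $\psi$ on any number of qubits, let
$\cA(\psi)=\sum_{P\ne I}(\psi^*P\psi)^4$, where $P$ runs over Pauli strings. The contraction of fourth moments by $\mathsf T$ gates used below is known; see \cite{LOZH21}.

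Let $P_1,P_2$ be distinct nonidentity strings on $q$ qubits. Conjugation by a uniform Clifford unitary maps them to a uniform such pair with the same commutation relation, with independent uniform signs. There are at least $cm^4$ pairs of each type, and $\sum_P(\varphi^*P\varphi)^2=m\|\varphi\|^4$. So the image $\varphi'$ of $\varphi\in\mathbb C^m$ under a uniform Clifford unitary satisfies
\begin{equation}\label{pauli}
\E(\varphi'^*P_1\varphi')^4=\frac{\cA(\varphi)}{m^2-1},\qquad
\E\big(\varphi'^*(P_1\pm P_2)\varphi'\big)^4\le\frac{2\cA(\varphi)}{m^2-1}+\frac{C\|\varphi\|^8}{m^2}.
\end{equation}

The passage from $\psi=Y_{j-1}v$ to $Y_jv$ has the following stages.
\begin{itemize}
\item A qubit in the state $|0\rangle$ is attached. This replaces $\cA$ by $2\cA+\|\psi\|^8$.
\item At the $r$ special times, $\mathsf TC_j'$ is applied. Conjugation by $\mathsf T$ fixes $m^2/2-1$ nonidentity strings, and sends each of the other $m^2/2$ to an operator $(\pm P_1\pm P_2)/\sqrt2$. By \eqref{pauli}, $\cA$ is replaced in mean by at most $\frac34\cA+C\|\psi\|^8$.
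\item Then $C_j$ is applied, giving a vector $\varphi'$. The first qubit is projected onto $|0\rangle$, and the result is multiplied by $\sqrt2$. The value of a string $P$ in the new vector is $\varphi'^*(I\otimes P+Z\otimes P)\varphi'$, where $Z=\diag(1,-1)$. By \eqref{pauli}, $\cA$ is replaced in mean by at most $\frac12\cA+C\|\psi\|^8$.
\end{itemize}
Note that $N_j-N_{j-1}=\varphi'^*(Z\otimes I)\varphi'$. Put $\alpha_j=\E\cA(Y_jv)$ and $\nu_j=\E N_j^4$. Let $\theta_j=3/4$ at the special times and $\theta_j=1$ otherwise. With \eqref{match} for $s\le3$, we obtain
\begin{gather*}
\alpha_j\le\theta_j\alpha_{j-1}+C\nu_{j-1},\qquad\E(N_j-N_{j-1})^4\le Cn^{-2}(\alpha_{j-1}+\nu_{j-1}),\\
\nu_j\le(1+C/n)\nu_{j-1}+Cn^{-2}\alpha_{j-1}.
\end{gather*}
Here $\nu_0=1$, and $\alpha_0\le C$ because $v$ is uniform. The quantity $\nu_j+\alpha_j/n$ grows by a factor at most $1+C/n$ in each step, so $\nu_j\le C$. The first inequality then gives $\alpha_j\le CM/r$. Therefore $\sum_j\E(N_j-N_{j-1})^4\le C/r$, and (c) holds if $r\to\infty$.

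\emph{Necessity.} Suppose that $Y_M\ne0$, and consider the vector $\Psi=\sum_iY_M|i\rangle\otimes|i\rangle$. Its reduced matrix on the second factor is $n\overline H$. Let $\mathcal S$ be the group of signed Pauli strings fixing $\Psi$. The nullity of $\Psi$ is the number of qubits minus $\log_2|\mathcal S|$. Nullity does not increase under Clifford unitaries, Pauli projections, or the addition and removal of a qubit $|0\rangle$ \cite{BCHK20}. A $\mathsf T$ gate raises it by at most one, since it commutes with at least half of the stabilizers. So $\Psi$ has nullity at most $r$. Up to phases, the strings commuting with $\mathcal S$ thus form at most $4^r$ cosets of $\mathcal S$.

Only strings commuting with $\mathcal S$ occur in the Pauli expansion of $\overline H$. Let $\Pi$ be the average of the elements of $\mathcal S$ supported on the second factor, so that $\overline H=\overline H\Pi$. The operators $P\Pi$, with $P$ supported there and commuting with $\mathcal S$, span an algebra of dimension at most $4^r$ that contains $\overline H$. Hence $H$ has at most $4^r$ distinct nonzero eigenvalues. The critical process has infinitely many distinct points, so \eqref{edge} fails along any subsequence on which $r$ is bounded.
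\end{proof}

\section{Bulk statistics in Moderate DWR}\label{s3}

We assume \eqref{prop} throughout, and begin with two estimates for the Haar model. The numbers $g_l$ satisfy $g_l-g_{l+1}\ge c$, and also $g_l-g_{l+1}\le C$ as long as $l/n$ stays away from $1$.

Suppose that the factors $T_j$ are invertible and bi-unitarily invariant. Let $\ell_1+\dots+\ell_l$ be the logarithm of the $l$-th leading principal minor of $Y_M^*Y_M$. By successive QR decompositions, $(\ell_l)_l$ is distributed as the sum of the corresponding independent vectors for the single factors. In the Haar model the $j$-th summand of $\ell_l$ is the logarithm of $(m_j/n)\,\mathrm{Beta}(n-l+1,m_j-n)$; see \cite{For15}.

By Cauchy--Binet, the ratio of the $l$-th leading minor to $n^le^{x_1+\dots+x_l}$ lies between $|\det V_l|^2$ and $1$, where $V_l$ is the $l\times l$ corner of a Haar matrix in $U(n)$. The same Beta formula gives $-\E\log|\det V_l|^2\le Cl\log n$. Hence $\sum_{i\le l}(x_i-\ell_i)=O_\PP(l\log n)$. With $d=\lceil\sqrt k\rceil$, monotonicity of the $x_i$ yields
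\begin{equation}\label{window}
\frac1d\sum_{k<l\le k+d}\ell_l-O_\PP(\sqrt k\log n)\le x_k\le\frac1d\sum_{k-d<l\le k}\ell_l+O_\PP(\sqrt k\log n).
\end{equation}

\begin{lemma}\label{haar}
In the Haar model,
\[
x_k=g_k+O_\PP(\sqrt k\log n),\qquad\sup_{b\ge g_k}\E^{\rm H}\sum_ie^{-|x_i-b|}\le C .
\]
\end{lemma}

\begin{proof}
Put $\lambda_l=\ell_l+\log\frac{n-l+1}{nl}$ and $l_0=\lfloor(1-a/2)n\rfloor$. The Beta description gives
\begin{equation}\label{lam}
\E^{\rm H}(\lambda_l-g_l)^2\le C\quad(l\le l_0),\qquad\E^{\rm H}e^{\lambda_l}\le e^{g_{l_0}}\le e^{g_k-cn}\quad(l>l_0).
\end{equation}
The first claim follows from this and \eqref{window}.

For the second we use the Gelfand--Naimark integral, as in \cite[Section 2]{Ahn23}. Let $y_i$ be the eigenvalues of $Y_M^*Y_M$, and let $w_l(z)=\prod_{i\ne l}(1+\frac z{i-l})$. The integral says that $w_l(z)\E^{\rm H}[e^{z\ell_l}\mid y]$ is a ratio of determinants. The denominator is $\det(y_i^{n-j})$, and the numerator is the same determinant with the exponent $n-l$ increased by $z$. Summing over $l$ gives $\sum_iy_i^z$. Thus
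\[
\E^{\rm H}\sum_ie^{zx_i}=\sum_{l=1}^n\widetilde w_l(z)\,\E^{\rm H}e^{z\lambda_l}\quad(z\in i\mathbb R),\qquad\widetilde w_l(z)=\Big(\frac l{n-l+1}\Big)^zw_l(z).
\]
By Euler's product for the Gamma function, the entire functions $\widetilde w_l$ are bounded on compact sets, uniformly in $l$ and $n$.

Choose $\varphi(x)\ge e^{-|x|}$ with Fourier transform in $C_c^\infty$. For example, convolve $Ce^{-|x|}$ with a nonzero nonnegative function whose Fourier transform is in $C_c^\infty$. Fourier inversion and two integrations by parts give
\[
\E^{\rm H}\sum_i\varphi(x_i-b)\le C\sum_l\E^{\rm H}(1+|\lambda_l-b|)^{-2}.
\]
By \eqref{lam}, for $b\ge g_k$ this is at most $C\sum_{l\le l_0}(1+|g_l-b|)^{-2}+C/n\le C$.
\end{proof}

\subsection{Proof of Theorem \ref{bulk} $\mathtt{(i)}$ and $\mathtt{(ii)}$}

Set $k'=\lceil\sqrt{kn}\rceil$. For large $n$,
\[
\sqrt n\le k'\le(1-a/3)n,\qquad k\le(1-a/2)k',\qquad\log(n/k')\asymp\log(n/k).
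\]
Fix a real polynomial $p$. For a nonnegative matrix $G$, put $K=(I+G)^{-1}$ and
\[
\cN=\tr(I-K),\qquad\cW=\tr K(I-K),\qquad\cF=\tr p(K).
\]
Thus $\cN$ is a smoothed count of the eigenvalues above $1$, and $\cW$ of those comparable to $1$. With $\chi$ as in \eqref{chi} and $\Theta$ as in \eqref{compare}, define
\[
f(G)=\chi\big(\cN-(1-a/4)k'\big)\,\chi(\cW)\,\Theta(\cF).
\]
Write $J=I+\xi_j$ for one factor, so that $0\le J\le1/a$. The main step is the following estimate, proved at the end of this subsection.

\begin{lemma}\label{one}
If $U_j$ is a $t$-design with $t\ge C(a)\log n/\log(n/k)$, then
\[
\sup_R\big|\E f(R^*JR)-\E^{\rm H}f(R^*JR)\big|\le C(a,p,A)\,n^{-2},
\]
where the supremum is over all deterministic $n\times n$ matrices.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{bulk} $\mathtt{(i)}$ and $\mathtt{(ii)}$]
Let $X_j$ now be independent Haar versions of $\sqrt{m_j/n}\,T_j$, and put
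\[
Z_j=X_M\cdots X_{j+1},\qquad\Phi_j=\E f\big(n^{-1}e^{-b}Z_j^*Y_j^*Y_jZ_j\big).
\]
Condition on $R=(ne^b)^{-1/2}Y_{j-1}Z_j$. The matrix in $\Phi_j$ is $R^*JR$. The matrix in $\Phi_{j-1}$ has the spectrum of $RX_jX_j^*R^*$. By unitary invariance, this spectrum has the law of that of $R^*JR$ under Haar measure. Lemma \ref{one} therefore gives
\begin{equation}\label{total}
|\E f(e^{-b}H)-\E^{\rm H}f(e^{-b}H)|\le CMn^{-2}\le C/n .
\end{equation}

We remove the cutoffs, uniformly in $b\ge g_k$. Apply Lemma \ref{haar}, with $a/3$ in place of $a$, at the index $l=\lfloor(1-a/3)k'\rfloor$. Since $g_k-g_l\ge ck'$, in the Haar model $x_l\le g_k-2\log n$ with probability tending to one. On this event $\cN\le l+1\le(1-a/4)k'$. The lemma also gives $\E^{\rm H}\cW\le C$. So the product of the cutoffs has Haar mean at least $1-C/A-o(1)$. By \eqref{total} with $\Theta=1$, the same holds for the designs.

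Write $\phi(x)=\widetilde\phi(1/(1+e^x))$. The function $\widetilde\phi$ is continuous on $[0,1]$ and constant near each endpoint. By Weierstrass' theorem we can choose $p$ with $|\widetilde\phi(y)-p(y)|\le\epsilon y(1-y)$. Then $|\sum_i\phi(x_i-b)-\cF|\le\epsilon\cW$. The left side of \eqref{compare} is thus at most $C/A+2\epsilon(A+1)+o(1)$. Let $\epsilon\to0$ and then $A\to\infty$.

For the L\'evy distance, enlarge $C_a$ so that \eqref{compare} holds for all $b\ge g_{k'}$. Let $\phi$ increase from $0$ to $1$ on $[0,\epsilon]$, and let $\Theta$ increase smoothly from $0$ to $1$ on $[k-1,k]$. Then
\[
\mathbf 1_{\{x_k>b+\epsilon\}}\le\Theta\Big(\sum_i\phi(x_i-b)\Big)\le\mathbf 1_{\{x_k>b\}} .
\]
In the Haar model $x_k-g_{k'}\to\infty$ in probability, by Lemma \ref{haar}. This completes the proof of $\mathtt{(i)}$.

For $\mathtt{(ii)}$, Theorem 1.2 (i) of \cite{GL25} states that in the Haar model the correlation kernel of the points $x_i-b$ converges to $K^{\rm bulk}_{\gamma'}$, locally uniformly and up to conjugation. Hence the Haar point process converges. Apply \eqref{compare} with $k=\lfloor(1-a)n\rfloor$ and compactly supported $\phi$, noting that $b\ge g_k$ for large $n$.
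\end{proof}

Lemma \ref{one} rests on the following bound. In it the other factors enter only through a matrix between $0$ and $I$.

\begin{lemma}\label{good}
For each $L\ge1$ there is $c_L=c(a,L)>0$ with the following property. Let $0\le B\le I$ have trace at most $Lk'$, and at most $k'$ eigenvalues greater than $1-1/L$. Put
\[
X=I-B+B^{1/2}JB^{1/2},\qquad\kappa=(k/n)^{c_L},
\]
and let $s$ be the least even integer with $\kappa^s\le n^{-20}$. There is a deterministic $\mu\in\{1,1/a\}$ such that $W=I-X/\mu$ satisfies:
\begin{itemize}
\item $\|W\|\le\kappa$ with overwhelming probability under Haar measure;
\item $\|W\|\le\kappa^{1/2}$ with probability $1-O(n^{-2})$ for every $s$-design.
\end{itemize}
The bounds are uniform in $B$.
\end{lemma}

Note that $\kappa\le1-c$ and $s\le C\log n/\log(n/k)\le C\log n$. Also $0\le X\le1/a$ always, and $X\ge c$ when $\|W\|\le\kappa^{1/2}$.

\begin{proof}[Proof of Lemma \ref{good}]
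Let $P$ be a projection of rank $l\in[\sqrt n,(1-a/3)n]$. Under Haar measure, the restriction of $PJP$ to the range of $P$ has the law of
$(m_j/n)(G^*G)^{-1/2}G_1^*G_1(G^*G)^{-1/2}$. Here $G$ is an $m_j\times l$ Gaussian matrix and $G_1$ consists of its first $n$ rows. The standard bounds on extreme singular values of Gaussian matrices give, with overwhelming probability,
\begin{equation}\label{corner}
PJP\ge cP,\qquad\|P(J-I)P\|\le C\sqrt{l/n}.
\end{equation}

Suppose first that $k/n\le c_0$, for a small $c_0=c_0(a,L)$. Take $\mu=1$, so that $W=B^{1/2}(I-J)B^{1/2}$. Let $P$ project onto the top $l=\lceil\sqrt{k'n}\rceil$ eigenvectors of $B$. Then $\|B(I-P)\|\le Lk'/l$, and \eqref{corner} gives
\[
\|W\|\le C(k/n)^{1/8}\le(k/n)^{1/16}.
\]

If $k/n>c_0$, take $\mu=1/a$, and let $P$ project onto the top $k'$ eigenvectors of $B$. For a vector $u$, put $u_1=Pu$, $u_2=u-u_1$ and $x=u^*Xu$. Then $\|u_2\|^2\le Lx$ and $\|(I-B)^{1/2}u_1\|^2\le x$. By \eqref{corner},
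\[
c\|B^{1/2}u_1\|^2\le\|J^{1/2}B^{1/2}u_1\|^2\le2x+2a^{-1}\|u_2\|^2 .
\]
Hence $\|u\|^2\le Cx$, so that $0\le W\le1-c$. For $c_L$ small enough, the first assertion follows in both cases.

The function $\tr W^s$ is a polynomial of degree $s$ in $J$, bounded by $na^{-s}\le n^C$. So for an $s$-design,
\[
\PP(\|W\|>\kappa^{1/2})\le\kappa^{-s/2}\,\E^{\rm H}\tr W^s\le n\kappa^{s/2}+O(n^{-2})=O(n^{-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{one}]
Put $S=RR^*$ and $B=S(I+S)^{-1}$, and define $X$ as in Lemma \ref{good}. We may replace $R^*JR$ by $S^{1/2}JS^{1/2}$, which has the same spectrum. Then
\begin{equation}\label{K}
K=(I-B)^{1/2}X^{-1}(I-B)^{1/2},\qquad KS^{1/2}=(I-B)^{1/2}X^{-1}B^{1/2}.
\end{equation}
Let $L=L(a)$ be large.

\emph{Step 1: matrices $B$ outside the scope of Lemma \ref{good}.} Suppose that $\tr B>Lk'$. By \eqref{fourth} and Minkowski's inequality, $\tr(JB)\ge\frac12\tr B$ with probability $1-O(n^{-2})$. On this event,
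\[
\cN=\tr(X^{-1}B^{1/2}JB^{1/2})\ge a\tr(JB)\ge k'.
\]
Suppose instead that more than $k'$ eigenvalues of $B$ exceed $1-1/L$. Then $S\ge(L-1)P$ for a projection $P$ of rank $k'$. Lemma \ref{good}, applied to $P$ with parameter $1$, gives $PJP\ge c(a)P$ with probability $1-O(n^{-2})$. On this event $S^{1/2}JS^{1/2}$ has $k'$ eigenvalues at least $(L-1)c(a)$, so $\cN\ge(1-a/8)k'$.

In both cases $f=0$ with probability $1-O(n^{-2})$, for the design and for Haar measure. From now on $B$ satisfies the hypotheses of Lemma \ref{good}, and $t\ge4s$.

\emph{Step 2: polynomial approximation.} Let $F$ be one of $\cN,\cW,\cF$, and write $F=\tr p_0(K)$ with a fixed polynomial $p_0$. By \eqref{K}, $F$ is the value at $z=1$ of
\[
F(z)=\tr p_0\big(\mu^{-1}(I-B)^{1/2}(I-zW)^{-1}(I-B)^{1/2}\big).
\]
Let $\widetilde F$ be the sum of the Taylor coefficients of $F(z)$ at $0$ up to order $s$. This is a real polynomial of degree at most $s$ in $J$. Let $\nabla$ denote the gradient on $U(m_j)$ for the Hilbert--Schmidt metric.

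Cauchy's estimate on $|z|=a/2$ shows that $|\widetilde F|+|\nabla\widetilde F|\le Cn^C$ everywhere. If $\|W\|\le\kappa^{1/2}$, then $F(z)$ and $\nabla F(z)$ are analytic and $O(n)$ for $|z|\le\kappa^{-1/4}$. On that event,
\begin{equation}\label{approx}
|F-\widetilde F|+|\nabla F-\nabla\widetilde F|\le Cn\kappa^{s/4}\le Cn^{-4}.
\end{equation}

\emph{Step 3: the fluctuations are small.} Write $J=T^*T$, where $T$ is the normalized truncation. We have
\[
dF=-\tr\big(p_0'(K)KS^{1/2}(dT^*\,T+T^*dT)S^{1/2}K\big),\qquad\|TS^{1/2}K\|_{\rm HS}^2=\cW .
\]
By \eqref{K}, $\|KS^{1/2}\|\le C$ when $\|W\|\le\kappa^{1/2}$. Hence $|\nabla F|\le C\sqrt{\cW}$ on that event.

Haar measure on $U(m)$ satisfies a Poincar\'e inequality with constant $C/m$ \cite{MM13}. Applying it to a centered function $h$ and to $h^2$ gives $\|h\|_4\le Cm^{-1/2}\|\nabla h\|_4$. Thus, under Haar measure,
\[
\|\widetilde F-\E^{\rm H}\widetilde F\|_4\le Cn^{-1/2}(1+\|\cW\|_2)^{1/2}.
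\]
Put $w=\E^{\rm H}\widetilde\cW$. The case $F=\cW$ shows that $\|\cW\|_2\le C(1+|w|)$. So all three statistics satisfy
\begin{equation}\label{m4}
\E\big(\widetilde F-\E^{\rm H}\widetilde F\big)^4=\E^{\rm H}\big(\widetilde F-\E^{\rm H}\widetilde F\big)^4\le Cn^{-2}(1+|w|)^2,
\end{equation}
where the equality uses $t\ge4s$.

\emph{Step 4: comparison.} By \eqref{approx} and Lemma \ref{good}, replacing $(\cN,\cW,\cF)$ by $(\widetilde\cN,\widetilde\cW,\widetilde\cF)$ changes either expectation of $f$ by $O(n^{-2})$. If $w>2(A+1)$, then \eqref{m4} shows that $\chi(\widetilde\cW)=0$ with probability $1-O(n^{-2})$ under both laws. Otherwise $w$ is bounded. In that case expand $f$, as a function of the three statistics, to third order around their Haar means. The Taylor polynomial has degree at most $3s$ in $J$, so its two expectations agree. The remainder has mean $O(n^{-2})$ by \eqref{m4}.
\end{proof}

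\subsection{Proof of Theorem \ref{bulk} $\mathtt{(iii)}$}

We move the singular values of a Haar truncation while preserving the first $t$ power sums of their squares. We may take $c_a\le1/10$, so that $t\ge1$ forces $k\ge n^{9/10}$.

For $\sigma\in(0,2]^n$, define $z(\sigma)>0$ by
\[
u_\sigma(z(\sigma))=k,\qquad u_\sigma(z)=\sum_i\frac{\sigma_iz}{1+\sigma_iz}.
\]
We need the following estimate of Marchenko--Pastur type, whose proof closes this subsection.

\begin{lemma}\label{mp}
Let $k\ge n^{9/10}$, and suppose that at least $(1-a/2)n$ of the $\sigma_i$ exceed a constant $c>0$. Then $z(\sigma)\asymp k/n$. Let $V\in U(n)$ be Haar and $|l-k|\le\lceil\sqrt k\rceil$. With overwhelming probability, the ratio of the $l$-th to the $(l-1)$-th leading principal minor of $V^*\diag(\sigma)V$ is
\[
\frac k{(n-k)z(\sigma)}\big(1+O(n^{-1/3})\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{bulk} $\mathtt{(iii)}$]
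By the cosine--sine decomposition, a Haar matrix in $U(2n)$ has the law of
\begin{equation}\label{cs}
U=\begin{pmatrix}V_1&0\\0&V_2\end{pmatrix}
\begin{pmatrix}\sqrt{\sigma/2}&-\sqrt{1-\sigma/2}\\\sqrt{1-\sigma/2}&\sqrt{\sigma/2}\end{pmatrix}
\begin{pmatrix}V_3&0\\0&V_4\end{pmatrix}.
\end{equation}
Here the middle blocks are diagonal and the $V_i$ are independent Haar matrices. The spectrum $\sigma$ of $J$ is independent of them, with density proportional to $\prod_{i<j}(\sigma_i-\sigma_j)^2$ on $[0,2]^n$.

This is the Legendre ensemble. Its normalized one-point density converges to the arcsine density, locally uniformly in $(0,2)$ \cite{For10}. Its counting variables are sums of independent Bernoulli variables \cite{HKPV06}. Put $s=t+1=O(\log n)$, and divide $[1/2,3/2]$ into $s$ equal cells. With overwhelming probability, $\sigma$ satisfies the hypothesis of Lemma \ref{mp}, and the middle fifth of every cell contains at least $cn/s$ points.

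\emph{The perturbation.} On this event, select measurably at least $cn/s$ disjoint groups of points, each with one point in the middle fifth of every cell. Consider the monic polynomial whose roots form one group. At the endpoints of the cells it alternates in sign, and its modulus there is at least
\[
\min_{0\le r\le s}\Big(\frac2{5s}\Big)^sr!\,(s-r)!\ge(5e)^{-s}>\epsilon:=15^{-s}.
\]
After we add $(-1)^s\epsilon$, it still has one root in each cell. Replace the group by these roots. This preserves $e_1,\dots,e_t$ of the group and increases $e_s$ by $\epsilon$. Do this for every group to obtain $\sigma'$, and put $\sigma'=\sigma$ off the event. Then $\sigma$ and $\sigma'$ always have the same first $t$ power sums.

\emph{The design.} Let $U'$ be given by \eqref{cs} with $\sigma'$ in place of $\sigma$. Every entry of $U^{\otimes t}\otimes\overline U^{\otimes t}$ has the form $\tr(A\,U^{*\otimes t}A'U^{\otimes t})$. Averaging over the $V_i$ replaces $A$ and $A'$ by elements of the commutant of $U(n)\times U(n)$. By Schur--Weyl duality this commutant is spanned by the operators $\pi(P_1\otimes\dots\otimes P_t)$. Here $\pi$ permutes the factors, and each $P_i$ is $I$ or $P=\diag(I_n,0)$.

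For such $A,A'$ the trace is a product of traces of words in the projections $P$ and $U^*PU$, each occurring at most $t$ times. It therefore depends only on $\tr J,\dots,\tr J^t$. Hence $U'$ is a $t$-design.

\emph{The displacement.} We have $u_\sigma(z)=z\partial_z\log\prod_i(1+\sigma_iz)$. Modifying one group multiplies the product by $1+\epsilon Q(z)$, where $Q(z)=\prod z/(1+\sigma_iz)$ over the group. At $z=z(\sigma)\asymp k/n$, this increases $u$ by
\[
\frac{\epsilon Q(z)}{1+\epsilon Q(z)}\sum_{i\text{ in the group}}\frac1{1+\sigma_iz}\ge s\Big(\frac{ck}n\Big)^s .
\]
Summing over the groups gives $u_{\sigma'}(z(\sigma))\ge k\big(1+(c'k/n)^t\big)$. Since $\log(n/k)\ge a$, a small choice of $c_a$ ensures that $(c'k/n)^t\ge n^{-1/10}$. As $u_{\sigma'}(z)$ increases and $u_{\sigma'}(z)/z$ decreases,
\begin{equation}\label{shift}
z(\sigma)/z(\sigma')\ge1+n^{-1/10}.
\end{equation}

Take $M$ independent copies of the pair $(U,U')$. Both kinds of truncation are invertible and bi-unitarily invariant, also conditionally on their spectra. By \eqref{window} and Lemma \ref{mp}, the Haar product satisfies
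\[
x_k=\sum_{j=1}^M\log\frac k{(n-k)z(\sigma^{(j)})}+O_\PP(n^{2/3}),
\]
and the design product satisfies the same formula with the modified spectra. By \eqref{shift}, the second value of $x_k$ exceeds the first by at least $cn^{9/10}$, with probability tending to one. Lemma \ref{haar} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mp}]
The bounds $(1-a/2)n\,cz/(1+cz)\le u_\sigma(z)\le2nz$ give $z(\sigma)\asymp k/n$. Also $zu_\sigma'(z)\asymp k$ whenever $z\asymp k/n$.

Let $G$ be an $n\times(l-1)$ standard complex Gaussian matrix with rows $\gamma_i^*$, and let $g$ be an independent standard complex Gaussian vector. Put $\Sigma=\diag(\sigma)$, and let $\Pi$ project onto the range of $\Sigma^{1/2}G$. The ratio of minors has the law of
\begin{equation}\label{ratio}
\frac{\|(I-\Pi)\Sigma^{1/2}g\|^2}{\operatorname{dist}^2(g,\operatorname{ran}G)} .
\end{equation}
By the Sherman--Morrison formula,
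\[
\Pi_{ii}=\frac{\sigma_iz_i}{1+\sigma_iz_i},\qquad z_i=\gamma_i^*A_i^{-1}\gamma_i,\qquad A_i=G^*\Sigma G-\sigma_i\gamma_i\gamma_i^* .
\]

The following statements hold with overwhelming probability. First, $cn\le A_i\le Cn$ for all $i$. Concentration of Gaussian quadratic forms and rank-one interlacing then give $z_i=\bar z(1+O(n^{-1/3}))$, where $\bar z=\tr(G^*\Sigma G)^{-1}\asymp k/n$. Since $\sum_i\Pi_{ii}=l-1$, we get $u_\sigma(\bar z)=k(1+O(n^{-1/3}))$, and hence $\bar z=z(\sigma)(1+O(n^{-1/3}))$. Finally, up to errors $O(n^{2/3})$, the denominator of \eqref{ratio} is $n-k$ and the numerator is
\[
\sum_i\sigma_i(1-\Pi_{ii})=\sum_i\frac{\Pi_{ii}}{z_i}=\frac k{z(\sigma)}\big(1+O(n^{-1/3})\big).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{circuits}}

\begin{proof}[Proof of Corollary \ref{circuits}]
We correct an approximate design to an exact one, adapting an idea of Alon, Goldreich and Mansour for $k$-wise independence \cite{AGM03}. Let $\nu_j$ be the law of $U_j$, and put
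\[
\varrho(U)=\sum_\pi(\dim\pi)\tr\big(\E[\pi(U_j)]\,\pi(U)^*\big).
\]
The sum is over the distinct nontrivial irreducible constituents of $U^{\otimes t}\otimes\overline U^{\otimes t}$. The function $\varrho$ is real, has Haar mean zero, and satisfies $|\varrho|\le\epsilon_j':=m_j^{4t}\epsilon_j$. By Schur orthogonality, the probability measure
\[
\frac{\nu_j+(\epsilon_j'-\varrho)\,dU}{1+\epsilon_j'}
\]
is an exact $t$-design. Its total variation distance from $\nu_j$ is at most $\epsilon_j'$. The two products can thus be coupled to agree with probability tending to one.

For a circuit of $D$ gates, the spectral gap theorem of \cite{BHH16} gives $\epsilon_j\le(1-cq^{-1}t^{-C})^D$ with absolute constants. The order $t=q^2$ suffices for all our theorems when $n$ is large, and in each of them $M\le n^2$. So a fixed power of $q$ is enough for $D$.
\end{proof}

\end{document}
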